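# Variational sequential Monte Carlo with the optimal proposal can need exponentially many particles on stable low-rank RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic low-rank recurrent neural networks (RNNs) can be fit to neural recordings by maximising a sequential Monte Carlo (SMC) lower bound on the log likelihood. For linear Gaussian observations, Pals et al. use the locally optimal proposal, which acts as teacher forcing with a matrix-valued strength $\alpha$. Here, we show that this choice can require exponentially many particles in the sequence length $T$, already at rank two.

Consider a stable network with linear latent dynamics $A$, a known initial state, and data drawn from the network itself. Polynomially many particles close the expected gap to the log likelihood if and only if $(I-\alpha)A$ has spectral radius $\rho\le1$. For $\rho>1$, up to polynomial factors, $\rho^{2T(\rho-1)/(\rho+1)}$ particles are necessary under every properly weighted resampling scheme, and $\rho^{2T}$ are sufficient for standard SMC. Each exponent is best possible in its setting. Sampling from the prior needs only polynomially many particles.

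We construct networks with $\rho>1$ whenever $\alpha$ is not a multiple of the identity. For these teachers, long sequences and subexponentially many particles, the expected objective prefers white noise to every nearby ReLU student.

## 1 Introduction

Latent dynamical models are useful in neuroscience when they can be both interpreted and fit at a reasonable cost. Low-rank RNNs meet the first requirement by reducing a large network to a few collective variables [2]. Pals et al. [1] addressed the second by training stochastic low-rank RNNs with variational SMC [3–5]. For Gaussian observations they draw particles from the locally optimal proposal [6]. They note that it resembles generalised teacher forcing (GTF) [7], with the scalar forcing strength replaced by a matrix derived from the Kalman gain.

There are good reasons to expect few particles to suffice. Under strong mixing assumptions, a number proportional to the sequence length controls the likelihood estimate [8]. The familiar exponential cost of the optimal proposal is a cost in the dimension [9], which low rank keeps small. However, the accuracy guarantee of Kelly and Stuart [10] for this proposal assumes that the *forced* dynamics contract. This leaves open what happens if we only know that the network itself is stable.

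Here, we show that the cost can then be exponential in the sequence length. First, for stable linear networks and data drawn from the model, we prove a spectral criterion that separates polynomial from exponential cost. Second, we give lower and upper bounds on the exponent and show that both are attained. The lower bound allows resampling to use all future observations. It therefore limits what smoothing targets, an improvement suggested in [1], can achieve with this proposal.

We then show that scalar forcing is the only kind that is safe for all stable networks, and extend the failure to nonlinear students and clipped units. The closest earlier result is that a fixed number of particles cannot control an unstable linear drift in diffusion Monte Carlo [11]. In our examples the model is stable, the proposal creates the instability, and the number of particles may grow exponentially.

## 2 Theory and methods

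### 2.1 Low-rank RNNs with Gaussian observations

We use the state space model of [1], started from a known state:

$$z_t=F(z_{t-1})+\zeta_t,\qquad y_t=Wz_t+\xi_t,\qquad z_0=0. \tag{1}$$

Here $z_t\in\mathbb R^R$ and $F(z)=az+\tilde N^{\mathsf T}\phi(Mz)$. The noises $\zeta_t\sim\mathcal N(0,\Sigma_z)$ and $\xi_t\sim\mathcal N(0,\Sigma_y)$ are independent, with positive definite covariances. Units are either ReLUs, $\phi_i(x)=\max(x-h_i,0)$, or clipped, $\phi_i(x)=\max(x+h_i,0)-\max(x,0)$.

We call a network *stable* if $\|F(z)\|_*\le\theta\|z\|_*+C$ for some norm, some $\theta<1$ and some $C$. We call it *linear* if $F(z)=Az$. A linear network is stable exactly when $A$ has spectral radius below one. Any $A$ is realised by $2R$ ReLUs with zero thresholds, $M^{\mathsf T}=(I,-I)$ and $\tilde N^{\mathsf T}=(A-aI,\;aI-A)$.

### 2.2 Variational sequential Monte Carlo

#### 2.2.1 Proposals and teacher forcing

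Define

$$\Lambda=(\Sigma_z^{-1}+W^{\mathsf T}\Sigma_y^{-1}W)^{-1},\quad G=\Lambda W^{\mathsf T}\Sigma_y^{-1},\quad \alpha=GW,\quad S=W\Sigma_zW^{\mathsf T}+\Sigma_y .$$

At step $t$, each of $K$ particles receives a parent $\bar z_{t-1}^k$ from among $z_{t-1}^1,\dots,z_{t-1}^K$, where $z_0^k=0$. The *optimal proposal* $r=p(z_t\mid z_{t-1},y_t)$ then sets

$$z_t^k=(I-\alpha)F(\bar z_{t-1}^k)+Gy_t+\Lambda^{1/2}\epsilon_t^k. \tag{2}$$

The $\epsilon_t^k$ are standard normal, and independent of each other and of the process in Eq. 1. The importance weight is $w_t^k=\mathcal N(y_t;WF(\bar z_{t-1}^k),S)$. The *bootstrap proposal* instead samples from $p(z_t\mid z_{t-1})$ and has weight $\mathcal N(y_t;Wz_t^k,\Sigma_y)$.

*Standard SMC* draws parents independently according to the normalised weights $\bar w_{t-1}^k$, and returns $\hat p=\prod_t\frac1K\sum_kw_t^k$. Unless stated otherwise, it uses the optimal proposal, as in [1].

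#### 2.2.2 Selection rules and the variational gap

Our lower bound covers a much larger class of algorithms. A *selection rule* propagates particles by Eq. 2, but may choose parents in any way, using all of $y=y_{1:T}$, the earlier particles and extra randomness. It ends with weights $\Omega^k\ge0$ that are *proper*, meaning that

$$\mathbb E\Big[\sum_k\Omega^kf(z_T^k)\,\Big|\,y\Big]=\int f(z_T)\,p(z_{1:T},y)\,dz_{1:T}\quad\text{for all }f\ge0, \tag{3}$$

and it returns $\hat p=\sum_k\Omega^k$. This includes adaptive and systematic resampling, auxiliary particle filters, and smoothing targets [12]. Standard SMC satisfies Eq. 3 with $\Omega^k=\hat p\,\bar w_T^k$, even for functions of the whole ancestral path [13].

The training objective is $\mathbb E\log\hat p$. When the data are drawn from the model, its gap is

$$\Delta=\mathbb E[\log p(y)-\log\hat p]\ge0,$$

averaged over both data and particles. Constants $c,C>0$ may depend on the network and on other fixed parameters, but never on $T$, $K$ or the selection rule.

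### 2.3 The number of particles needed for linear networks

Let $B=(I-\alpha)A$ be the forced dynamics, and let $\rho$ be its spectral radius. For $\rho>1$, put

$$\kappa=\frac{\rho+1}{\rho-1}.$$

**Proposition 1.** Assume a stable linear network with $\rho>1$. For every selection rule and all $T,K\ge1$,

$$\Delta\ \ge\ \frac{c\,\rho^{2T}}{K^{\kappa}(\log 2K)^{3/2}}-C.$$

*Proof.* See Supplement A.2.

*Sketch.* The true trajectory also obeys Eq. 2, with its own noise. Along an unstable direction, its discounted noise has standard deviation about $(\rho^2-1)^{-1/2}$. Choosing the best of $K$ particles at every step can cancel at most about $\sqrt{2\log K}/(\rho-1)$ of it. With probability about $K^{-\kappa}$ this is not enough, and all particles end at distance about $\rho^T$ from the truth.

**Proposition 2.** Assume a stable linear network, and let $\beta_T=\sum_{s=0}^{T-1}\|B^s\|$. Standard SMC satisfies

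$$\Delta\le C\,T^3\beta_T^2\,\frac{\log 2K}{K}.$$

With the bootstrap proposal, the bound holds without the factor $\beta_T^2$. For $K\ge2$, it also holds without that factor for the estimate $(1-1/K)\hat p+\hat p_{\rm b}/K$. Here $\hat p$ comes from standard SMC, and $\hat p_{\rm b}$ from one separate bootstrap particle.

*Proof.* See Supplement A.3.

Since $\beta_T\le CT^R\max(1,\rho)^T$, polynomially many particles from the optimal proposal achieve $\Delta\to0$ if and only if $\rho\le1$. For $\rho>1$, even a gap polynomial in $T$ requires $K\ge\rho^{2T/\kappa}/\mathrm{poly}(T)$.

## 3 Results

### 3.1 Forcing destabilises a balanced two-population network

Take $\Sigma_z=W=I_2$ and $\Sigma_y=\mathrm{diag}(4,\tfrac14)$, so that $\alpha=\mathrm{diag}(\tfrac15,\tfrac45)$. Let

$$A=\begin{pmatrix}5&-5\\5&-5\end{pmatrix},\qquad\text{which gives}\qquad B=\begin{pmatrix}4&-4\\1&-1\end{pmatrix}.$$

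The matrix $A$ describes a balanced pair of excitatory and inhibitory populations [14]. Because $A^2=0$, observations two or more steps apart are independent. Yet $B$ has the eigenvalue $3$. The inhibitory population is observed more precisely and is therefore tied more tightly to the data, which weakens the feedback that held excitation in check.

Here $\kappa=2$. Every selection rule thus needs $3^T/\mathrm{poly}(T)$ particles to close the gap, whereas $T^4$ bootstrap particles suffice.

More generally, we call a linear network a *chain network* if

$$A=uv^{\mathsf T},\qquad v^{\mathsf T}u=0,\qquad v^{\mathsf T}(I-\alpha)u=\rho>1. \tag{4}$$

Such a network has $A^2=0$, and $\rho$ is the only nonzero eigenvalue of $B$.

### 3.2 Only scalar forcing is safe for all stable networks

**Proposition 3.** Fix $\Sigma_z$, $W$ and $\Sigma_y$.

(a) If $\alpha$ is a multiple of the identity, standard SMC has $\Delta\le CT\log2K$ on every stable network, linear or not.

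(b) Otherwise, for every $\rho>1$ there is a chain network with these three matrices.

*Proof.* See Supplement A.4.

Case (a) includes every network with $R=1$. It also includes the Gaussian oscillator teacher of [1], whose orthonormal readout and isotropic noise give $\alpha=0.8I$.

### 3.3 Both exponents are attained, and no fixed look-ahead suffices

We next ask whether either bound can be improved, and whether it helps to let the proposal see future observations.

**Proposition 4.** Fix $\rho>1$ and $\eta>0$. All chain networks below have this value of $\rho$.

(a) On every chain network, some selection rule with $K=\lceil\rho^{(2/\kappa+\eta)T}\rceil$ has $\Delta\to0$ as $T\to\infty$.

(b) On some chain network with $R=2$, standard SMC has $\Delta\ge c\rho^{2T}K^{-1-\eta}-C$ for all $T$ and $K$.

(c) Fix an integer $\ell\ge0$, and replace Eq. 2 by the proposal $p(z_t\mid z_{t-1},y_{t:\min(t+\ell,T)})$. On some chain network with $R=2$, which depends on $\ell$, every selection rule with $K\le\rho^{(2/\kappa-\eta)T}$ has $\Delta\to\infty$.

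*Proof.* See Supplement A.5.

*Sketch.* For (a), half of the particles are used to steer one path by a constant offset, chosen from the whole data sequence. For (b) and (c), we make each observation carry little information about the unstable direction. Errors then become too large to correct before the weights or the look-ahead reveal them.

On chain networks, the best selection rule therefore needs exactly $\rho^{(2/\kappa+o(1))T}$ particles. For standard SMC, the exponent $2$ in $\rho^{2T}$ cannot be lowered uniformly over networks.

### 3.4 The objective rejects all students near the teacher

A large gap at one parameter value might be harmless if a slightly different student avoided it. The next result rules this out.

**Proposition 5.** Let the data come from a chain network. There are $\delta,c>0$ such that the following holds for all large $T$ and all $K\le e^{cT}$. Suppose a student satisfies $|F'(z)-Az|\le\delta(1+|z|)$ for all $z$, and its matrices $\Sigma_z',W',\Sigma_y'$ are within $\delta$ of the teacher's. Then every selection rule based on the student's optimal proposal has

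$$\mathbb E\log\hat p\le-e^{cT}.$$

In contrast, the white-noise student with $F'=0$ and the teacher's three matrices has $\mathbb E\log\hat p\ge-CT$ under standard SMC.

*Proof.* See Supplement A.6.

The rejected students include an open neighbourhood of the teacher in the ReLU parameters $(a,M,\tilde N,h,\Sigma_z,W,\Sigma_y)$. Under these conditions, no maximiser of the expected objective lies in that neighbourhood.

### 3.5 The failure persists for clipped units and on typical sequences

The real-data experiments of [1] use clipped units, which prevent unbounded growth. Two such units compute $\phi(x)-\phi(-x)=\mathrm{clip}_h(x)$, the projection of $x$ onto $[-h,h]$. With $a=0$ and $u,v$ as in Eq. 4, we can thus realise

$$F(z)=u\,\mathrm{clip}_h(v^{\mathsf T}z). \tag{5}$$

Units with zero outgoing weights can be added to give $M$ full column rank. The case $h=\infty$ is the chain network itself.

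**Proposition 6.** For Eq. 5, the following hold with constants independent of $h$.

(a) A single bootstrap particle has $\Delta\le CT$.

(b) If $C\log2K\le h^2<\infty$ and $T\ge(2K)^C\log h$, standard SMC has $\Delta\ge ch^2T$.

(c) If $h=\infty$ and $K\le T^c$, standard SMC has $\log\hat p\le-e^{cT}$ with probability tending to one as $T\to\infty$.

*Proof.* See Supplement A.7.

For large $h$ and long sequences, one bootstrap particle therefore gives a better bound than $e^{ch^2}$ particles from the optimal proposal.

## 4 Discussion

Here we showed that low rank and stability do not make the variational objective of [1] cheap. For linear networks, the cost is decided by the forced dynamics $(I-\alpha)A$. Better resampling can reduce the exponent by at most the factor $\kappa$.

Several parts of the mechanism have precedents. Caffarel, Del Moral and de Montella [11] prove that diffusion Monte Carlo with a fixed population diverges under an unstable linear drift. As a remedy, they condition transitions on upcoming potentials. Our results show that such conditioning can itself destabilise a stable model, and give sharp exponents for the resulting cost. In control theory, one-step optimal regulation is known to leave hidden states unstable in non-minimum-phase systems [15]. Locally optimal choices can also increase the asymptotic variance of a particle filter [16], and ensemble Kalman filters can diverge on dissipative models [17].

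Other lower bounds for particle filters concern growing dimension [9], the eventual occurrence of errors with a fixed number of particles [18], or a given observation sequence of small likelihood [19]. Ours hold in dimension two, on average over data from the model. We know of no earlier lower bound exponential in the sequence length for the optimal proposal in this setting.

Our results have limits. They concern linear Gaussian observations and the value of the objective, and do not cover learned encoders or the path taken by a gradient optimiser. The exact exponents use the known initial state. When $K$ is exponentially large, the gap comes from rare sequences, and we prove failure on typical sequences only for $K\le T^c$. We make no claim that the networks fitted in [1] are affected.

In practice, one can check the spectrum of $(I-\alpha)A$ directly. For stable linear networks, one separate bootstrap particle also restores a polynomial bound on the expected gap (Proposition 2). Finding an equally exact criterion for general piecewise-linear networks remains open.

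## References

[1] M. Pals, A. E. Sağtekin, F. Pei, M. Gloeckler, J. H. Macke. Inferring stochastic low-rank recurrent neural networks from neural data. *NeurIPS*, 2024.

[2] F. Mastrogiuseppe, S. Ostojic. Linking connectivity, dynamics, and computations in low-rank recurrent neural networks. *Neuron*, 2018.

[3] T. A. Le, M. Igl, T. Rainforth, T. Jin, F. Wood. Auto-encoding sequential Monte Carlo. *ICLR*, 2018.

[4] C. J. Maddison et al. Filtering variational objectives. *NeurIPS*, 2017.

[5] C. A. Naesseth, S. W. Linderman, R. Ranganath, D. M. Blei. Variational sequential Monte Carlo. *AISTATS*, 2018.

[6] A. Doucet, S. Godsill, C. Andrieu. On sequential Monte Carlo sampling methods for Bayesian filtering. *Statistics and Computing*, 2000.

[7] F. Hess, Z. Monfared, M. Brenner, D. Durstewitz. Generalized teacher forcing for learning chaotic dynamics. *ICML*, 2023.

[8] J. Bérard, P. Del Moral, A. Doucet. A lognormal central limit theorem for particle approximations of normalizing constants. *Electronic Journal of Probability*, 2014.

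[9] C. Snyder, T. Bengtsson, M. Morzfeld. Performance bounds for particle filters using the optimal proposal. *Monthly Weather Review*, 2015.

[10] D. Kelly, A. M. Stuart. Ergodicity and accuracy of optimal particle filters for Bayesian data assimilation. arXiv:1611.08761.

[11] M. Caffarel, P. Del Moral, L. de Montella. On the mathematical foundations of diffusion Monte Carlo. arXiv:2402.04642.

[12] D. Lawson, A. Raventós, A. Warrington, S. Linderman. SIXO: Smoothing inference with twisted objectives. *NeurIPS*, 2022.

[13] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[14] B. K. Murphy, K. D. Miller. Balanced amplification: a new mechanism of selective amplification of neural activity patterns. *Neuron*, 2009.

[15] K. J. Åström. *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[16] A. M. Johansen, A. Doucet. A note on auxiliary particle filters. *Statistics & Probability Letters*, 2008.

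[17] D. Kelly, A. J. Majda, X. T. Tong. Concrete ensemble Kalman filters with rigorous catastrophic filter divergence. *PNAS*, 2015.

[18] M. Gerber. Safety of particle filters: some results on the time evolution of particle filter estimates. arXiv:2503.21334.

[19] S. S. Du, W. Hu, Z. Li, R. Shen, Z. Song, J. Wu. When is particle filtering efficient for planning in partially observed linear dynamical systems? arXiv:2006.05975.

## A Supplemental material

### A.1 Preliminaries

We write $L=\hat p/p(y)$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_q$ for the $L^q$ norm. For standard normal variables $g,g_1,\dots,g_K$, any $x\ge0$ and any $q\ge2+\log K$,

$$\mathbb E\max_k|g_k|\le\sqrt{2\log2K},\qquad \big\|\max_k|g_k|\big\|_{2q}\le C\sqrt q,\qquad \mathbb E(|g|-x)_+^2\ge\frac{c\,e^{-x^2/2}}{(1+x)^3}. \tag{6}$$

The first two bounds are standard. The third follows by integrating over $1\le(1+x)(g-x)\le2$.

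The first lemma converts distant particles into a small objective. It is an instance of the Donsker–Varadhan inequality.

**Lemma 1.** Let the data have a positive density $p_*$, and let the weights satisfy Eq. 3 for a stable network $p$. Then

$$\mathbb E\log p_*(y)-\mathbb E\log\hat p\ \ge\ c\,\mathbb E\min_k|z_T^k|^2-1.$$

The constant depends only on the norm and constants in the definition of stability, and on an upper bound for $\Sigma_z$.

*Proof.* Under $p$, we have $\|z_T\|_*\le\sum_t\theta^{T-t}(C+\|\zeta_t\|_*)$. Hence there is $c>0$ with $\mathbb E_p\,e^{c|z_T|^2}\le e$ for all $T$. By Eq. 3,

$$\mathbb E\Big[\frac{\hat p}{p_*(y)}\,e^{c\min_k|z_T^k|^2}\Big]\le\iint e^{c|z_T|^2}p(z_{1:T},y)\,dz_{1:T}\,dy\le e.$$

Take logarithms and apply Jensen's inequality. ∎

**Lemma 2.** Define $\nu_t=y_t-WF(z_{t-1})$ and $\epsilon_t^0=\Lambda^{-1/2}(\zeta_t-G\nu_t)$. These variables are mutually independent, with $\nu_t\sim\mathcal N(0,S)$ and $\epsilon_t^0\sim\mathcal N(0,I)$. The true trajectory satisfies Eq. 2 with noise $\epsilon_t^0$. For a linear network,

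$$z_t^k-z_t=B(\bar z_{t-1}^k-z_{t-1})+\Lambda^{1/2}(\epsilon_t^k-\epsilon_t^0). \tag{7}$$

*Proof.* We have $\nu_t=W\zeta_t+\xi_t$, and the law of $\zeta_t$ given $\nu_t$ is $\mathcal N(G\nu_t,\Lambda)$. Substituting $\zeta_t=G\nu_t+\Lambda^{1/2}\epsilon_t^0$ into Eq. 1 gives Eq. 2. Subtracting gives Eq. 7. ∎

### A.2 Proof of Proposition 1

**Choice of direction.** Let $\chi\ne0$ satisfy $\chi^{\mathsf T}B=b\chi^{\mathsf T}$ with $|b|=\rho$. For a phase $\vartheta$, put

$$f_t=\mathrm{Re}(e^{i\vartheta}b^{-t}\chi),\qquad \sigma_t^2=f_t^{\mathsf T}\Lambda f_t.$$

Then $f_t^{\mathsf T}B=f_{t-1}^{\mathsf T}$ and $|f_T|\le C\rho^{-T}$. We claim that $\vartheta$ can be chosen so that

$$\sigma_1\ge c,\qquad\Big(\sum_{t=1}^T\sigma_t\Big)^2\le\kappa\sum_{t=1}^T\sigma_t^2. \tag{8}$$

Summing geometric series gives $(\sum_{t=1}^T\rho^{-t})^2\le\kappa\sum_{t=1}^T\rho^{-2t}$. If $b$ is real, this proves the claim with $\chi$ real and $\vartheta=0$.

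Otherwise $\mathrm{Re}\,\chi$ and $\mathrm{Im}\,\chi$ are linearly independent, so $\sigma_1\ge c$ for all $\vartheta$. The average of $\sigma_t^2$ over $\vartheta$ is a constant times $\rho^{-2t}$. By Minkowski's inequality, the second part of Eq. 8 holds after averaging both sides over $\vartheta$. It therefore holds for some $\vartheta$.

**All particles escape.** Define

$$Y=\sum_{t=1}^Tf_t^{\mathsf T}\Lambda^{1/2}\epsilon_t^0,\qquad Z=\sum_{t=1}^T\max_k|f_t^{\mathsf T}\Lambda^{1/2}\epsilon_t^k|.$$

These variables are independent, and neither depends on the choice of parents. Iterating Eq. 7 along any ancestral path gives

$$|f_T^{\mathsf T}(z_T^k-z_T)|\ge(|Y|-Z)_+\quad\text{for every }k.$$

The variable $Y$ is centred Gaussian with variance at least $c$. Eqs. 6 and 8 give $\mathbb EZ\le\sqrt{2\kappa\,\mathrm{Var}(Y)\log2K}$. Jensen's inequality in $Z$, followed by Eq. 6, yields

$$\mathbb E(|Y|-Z)_+^2\ge cK^{-\kappa}(\log2K)^{-3/2}.$$

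Thus $\mathbb E\min_k|z_T^k-z_T|^2\ge c\rho^{2T}K^{-\kappa}(\log2K)^{-3/2}$.

Finally, $|z_T^k|^2\ge\frac12|z_T^k-z_T|^2-|z_T|^2$ and $\mathbb E|z_T|^2\le C$. Lemma 1 therefore gives

$$\Delta\ge c\,\mathbb E\min_k|z_T^k-z_T|^2-C, \tag{9}$$

which completes the proof. ∎

### A.3 Proof of Proposition 2

We treat both proposals together. For the bootstrap proposal, replace $(B,G,\Lambda)$ by $(A,0,\Sigma_z)$. Then $\beta_T$ is bounded. In both cases, $\epsilon_t^0$ is standard normal and independent of $(z_{1:t-1},y_{1:t-1})$.

The observation density is bounded, so $p(y)\le C^T$. The Gaussian form of the weights then gives, for standard SMC on any stable network,

$$-\log L\le C\sum_{t=1}^T\big(1+|y_t|^2+\max_k|z_t^k|^2\big). \tag{10}$$

**Lemma 3.** For a stable linear network and $q\ge2+\log K$, standard SMC with either proposal has $\|(-\log L)_+\|_q\le CqT\beta_T^2$.

*Proof.* Following ancestral paths gives

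$$\max_k|z_t^k|\le C\sum_{s\le t}\|B^{t-s}\|\big(|y_s|+\max_k|\epsilon_s^k|\big).$$

The $y_s$ are centred Gaussian with bounded covariance. By Eq. 6, the right side has $L^{2q}$ norm at most $C\beta_T\sqrt q$. Insert this into Eq. 10. ∎

**Lemma 4.** In the same setting, there is an event $\mathcal E$ with

$$\mathbb P(\mathcal E^c)\le CT^2/K,\qquad \mathbb E[-\log L;\mathcal E]\le CT^2/K.$$

*Proof.* Let $p_t=p(y_{1:t})$, and let $\hat p_t$ be its estimate. Let $\tau$ be the first time at which $|\hat p_t/p_t-1|>1/2$. Fix $n\le T$ and define, for $t\le n$,

$$M_t=\frac{\hat p_t}{p_n}\sum_k\bar w_t^k\,p(y_{t+1:n}\mid z_t^k),\qquad\text{so that}\quad M_0=1,\quad M_n=\hat p_n/p_n.$$

Given $y$ and the earlier particles, $M_t$ is $\hat p_{t-1}/p_n$ times an average of $K$ independent copies of $\psi=w_t\,p(y_{t+1:n}\mid z_t)$. Its conditional mean is $M_{t-1}$.

Let $\Psi(z)$ be the second moment of $\psi$ under the proposal with parent $z$. On $\{\tau\ge t\}$ we have $\hat p_{t-1}\le\frac32p_{t-1}$, so the conditional variance of $M_t$ is at most

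$$\frac{3}{2K}\,\frac{p_{t-1}\hat p_{t-1}}{p_n^2}\sum_k\bar w_{t-1}^k\Psi(z_{t-1}^k).$$

By Eq. 3 at time $t-1$, this bound has expectation $\frac3{2K}\int\pi^2/\pi_0$ given $y$, where

$$\pi_0=p(z_{t-1}\mid y_{1:t-1})\,r(z_t\mid z_{t-1},y_t),\qquad \pi=\pi_0\,\psi\,p_{t-1}/p_n=p(z_{t-1},z_t\mid y_{1:n}).$$

Change variables to $U=(z_{t-1},\epsilon_t^0)$, omitting $z_0$ when $t=1$. Then $\pi_0$ becomes $p(U\mid y_{1:t-1})$, and $\pi$ becomes $p(U\mid y_{1:n})$. For a Gaussian pair with correlation $s$, one has $\iint p(x,x')^2/(p(x)p(x'))=1/(1-s^2)$. Applying this to each canonical correlation gives

$$\mathbb E\int\frac{\pi^2}{\pi_0}=\frac{\det\mathrm{Cov}(U\mid y_{1:t-1})}{\det\mathrm{Cov}(U\mid y_{1:n})}.$$

The numerator is bounded by stability. The posterior precision of $z_{1:n}$ is block tridiagonal with bounded blocks, so the posterior covariance is at least $cI$. Given $y$, the vector $U$ is a fixed invertible linear image of $(z_{t-1},z_t)$ plus a shift. The denominator is therefore bounded below, uniformly in $t$ and $n$.

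Summing the variances gives $\mathbb E(M_{n\wedge\tau}-1)^2\le Cn/K$. Chebyshev's inequality yields $\mathbb P(\tau=n)\le Cn/K$. Hence $\mathcal E=\{\tau>T\}$ satisfies the first claim.

For the second claim, take $n=T$ and write $M_*=M_{T\wedge\tau}$. On $\mathcal E$ we have $L=M_*\ge1/2$, so $-\log L\le(1-M_*)+(1-M_*)^2$. Since $\mathbb EM_*=1$, the Cauchy–Schwarz inequality gives

$$\mathbb E[-\log L;\mathcal E]\le\mathbb E[M_*-1;\mathcal E^c]+CT/K\le CT^2/K.\qquad∎$$

To prove the proposition, take $q=2+\log K$, so that $K^{1/q}\le e$. Hölder's inequality gives

$$\mathbb E[-\log L;\mathcal E^c]\le CqT\beta_T^2\,(CT^2/K)^{1-1/q}\le CqT^3\beta_T^2/K.$$

Together with Lemma 4, this proves the bound for both proposals.

For the mixed estimate, the negative log ratio is at most $2/K-\log L$ on $\mathcal E$. On $\mathcal E^c$ it is at most $\log K-\log(\hat p_{\rm b}/p(y))$, whose positive part has $L^q$ norm at most $CqT$ by Lemma 3. The same use of Hölder's inequality finishes the proof. ∎

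### A.4 Proof of Proposition 3

(a) The matrix $I-\alpha=\Lambda\Sigma_z^{-1}$ has its eigenvalues in $(0,1]$. If it is scalar, Eq. 2 gives

$$\max_k\|z_t^k\|_*\le\theta\max_k\|z_{t-1}^k\|_*+C\big(1+|y_t|+\max_k|\epsilon_t^k|\big).$$

Thus $\mathbb E\max_k|z_t^k|^2\le C\log2K$, and Eq. 10 applies.

(b) If $\alpha$ is not scalar, there is a vector $u$ such that $u$ and $\alpha u$ are linearly independent. Choose $v$ with $v^{\mathsf T}u=0$ and $v^{\mathsf T}\alpha u=-\rho$. ∎

### A.5 Proof of Proposition 4

#### A.5.1 Preliminaries: Reduction to one dimension

In a chain network $v^{\mathsf T}GWu=-\rho$, so both $Wu$ and $G^{\mathsf T}v$ are nonzero. Define

$$\sigma^2=v^{\mathsf T}\Lambda v,\qquad\omega^2=\sigma^2(Wu)^{\mathsf T}S^{-1}Wu,\qquad\gamma_t^k=\frac{v^{\mathsf T}\Lambda^{1/2}\epsilon_t^k}{\sigma},\qquad x_t^k=\frac{v^{\mathsf T}(z_t^k-z_t)}{\sigma}.$$

A bar again denotes the parent's value. The residual in the weight is $y_t-WA\bar z_{t-1}^k=\nu_t-\sigma\bar x_{t-1}^kWu$. Lemma 2 therefore gives

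$$x_t^k=\rho\bar x_{t-1}^k+\gamma_t^k-\gamma_t^0,\qquad w_t^k\propto\exp\!\big(\omega\tilde\nu_t\bar x_{t-1}^k-\tfrac12\omega^2(\bar x_{t-1}^k)^2\big), \tag{11}$$

where $\tilde\nu_t=\sigma(Wu)^{\mathsf T}S^{-1}\nu_t/\omega$. The variables $\tilde\nu_t$ and $\gamma_t^k$, including $k=0$, are independent standard normals.

For fixed $\rho$, we can make $\omega$ arbitrarily small. Let $0<\delta<1/2$ and $\Sigma_z=W=I_2$, and take

$$\Sigma_y=\mathrm{diag}\Big(\frac{1-\delta^2}{\delta^2},\frac{\delta^2}{1-\delta^2}\Big),\qquad u=\begin{pmatrix}1\\\delta\end{pmatrix},\qquad v=\frac{\rho}{\delta(1-2\delta^2)}\begin{pmatrix}\delta\\-1\end{pmatrix}. \tag{12}$$

Then $I-\alpha=\Lambda=\mathrm{diag}(1-\delta^2,\delta^2)$ and $S^{-1}=I-\Lambda$, so Eq. 4 holds. Moreover $\sigma^2\le8\rho^2$ and $u^{\mathsf T}S^{-1}u\le2\delta^2$, which gives $\omega\le4\rho\delta$.

#### A.5.2 Part (a)

Choose $\eta'\in(0,1)$ with $\kappa(1-\eta')(2/\kappa+\eta)>2$. Put $s=\sqrt{2(1-\eta')\log K}$, and assume that $T$ is large.

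**The rule.** Run standard SMC on $\lceil K/2\rceil$ particles, and call its estimate $\hat p_1$. The other $K_2=\lfloor K/2\rfloor$ particles build a single path, as follows.

Given $y$, the weights along a path depend only on its noise values $\gamma_{1:T}$. Their product is $\det(2\pi S)^{-T/2}e^{-Q}$, where

$$Q(\gamma_{1:T})=\tfrac12\sum_t|S^{-1/2}(y_t-WAz_{t-1})|^2.$$

Let $g=g(y)$ minimise $Q(g,\dots,g)$ over $[-s,s]$. Along a path, define $d_0=0$ and $d_t=\rho d_{t-1}+\gamma_t-g$. Let $\mathcal S$ be the set of paths with $d_t\in[0,1]$ for all $t$.

At each step, give all $K_2$ particles the same parent. Let $J_t$ be the number of them with $d_t\in[0,1]$, and continue from a uniformly chosen one of these. Put $\hat p_2=\prod_t(J_t/K_2)w_t$ along the chosen path. If some $J_t$ vanishes, put $\hat p_2=0$ and continue arbitrarily.

At each step, the conditional mean of $(J_t/K_2)f(\text{chosen particle})$ is $\int\mathbf 1\{d_t\in[0,1]\}f\,r$. Backward induction gives

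$$\mathbb E[\hat p_2f(\text{chosen path})\mid y]=\int_{\mathcal S}f\,p(z_{1:T},y)\,dz_{1:T}.$$

Give the chosen path the weight $\hat p_2/T$, and the rest of its group weight zero. In the first group, multiply the weights of paths in $\mathcal S$ by $1-1/T$. The resulting rule satisfies Eq. 3, and

$$\hat p\ge\max\{(1-1/T)\hat p_1,\ \hat p_2/T\}.$$

**The steered path rarely fails.** The accepted values of $\gamma_t$ form a unit interval inside $[-s-\rho,s+\rho]$. This interval has probability at least $K^{-1+\eta'/2}$. Hence some $J_t$ vanishes with probability at most $T\exp(-K^{\eta'/2}/3)\le K^{-\kappa}$.

For the analysis only, put $Y_t=\sum_{j=1}^{T-t}\rho^{-j}\gamma_{t+j}^0$ and $g^0=(\rho-1)Y_0$. Since $\mathrm{Var}(g^0)\le1/\kappa$, we have $\mathbb P(|g^0|>s)\le2K^{-\kappa(1-\eta')}$. Since $Y_t=\rho Y_{t-1}-\gamma_t^0$, the path with $\gamma_t\equiv g^0$ has error $x_t=Y_t-Y_0$. Its cost $Q^0$ therefore satisfies $\|Q^0\|_2\le CT$.

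Let $\mathcal E'$ be the event that $|g^0|\le s$ and all $J_t>0$. Then $\mathbb P(\mathcal E'^c)\le3K^{-\kappa(1-\eta')}$. On $\mathcal E'$, the error $x_t$ of the chosen path differs by $d_t\in[0,1]$ from that of the path with $\gamma_t\equiv g$. Its cost is thus at most $2Q(g,\dots,g)+CT\le2Q^0+CT$. Using $J_t\ge1$, we obtain

$$-\log L\le CT\log K+2Q^0\quad\text{on }\mathcal E'.$$

**The gap.** Let $\mathcal E$ be the event of Lemma 4 for the first group. On $\mathcal E$ use that lemma. On $\mathcal E^c\cap\mathcal E'$ use the last display and the Cauchy–Schwarz inequality. On the remainder use Lemma 3 and Hölder's inequality with $q=2+\log K$. This gives

$$\Delta\le\frac2T+\frac{CT^2}K+\frac{CT^2\log K}{\sqrt K}+CT\rho^{2T}K^{-\kappa(1-\eta')}\log K\longrightarrow0.\qquad∎$$

#### A.5.3 Part (b)

It suffices to prove the bound with $K^{-(1+3\eta)^2-\eta}$ in place of $K^{-1-\eta}$, for each $0<\eta\le1/3$.

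Choose $n$ with $3\rho^{-n}/(\rho-1)\le\eta/(4\rho)$, and put $D=5n\rho^n$. Use Eq. 12 with $\delta$ so small that $\omega^2D^2\le\eta/(2n)$. Write

$$\lambda=\sqrt{2\log K},\qquad s_n^2=\sum_{t=1}^n\rho^{-2t}\ge\rho^{-2}.$$

Bounded $K$ is covered by Proposition 1, and $T<n$ by enlarging $C$. We may thus assume that $K$ is large and $T\ge n$.

Consider the event that, for all $t\le n$,

$$|\tilde\nu_t|\le1,\qquad0\le\gamma_t^0-(1+3\eta)\lambda\rho^{-t}/s_n\le1.$$

Its probability is at least $K^{-(1+3\eta)^2-o(1)}$. Fix values of these variables in the event. Then $|\gamma_t^0|\le3\lambda$ and $\sum_{t\le n}\rho^{-t}\gamma_t^0\ge(1+3\eta)\lambda s_n$.

Let $\mathcal G_t$ be the event that $|\gamma_j^k|\le2\lambda$ for all $j\le t$ and $1\le k\le K$. A union bound gives $\mathbb P(\mathcal G_n^c)\le2nK^{-3}$. On $\mathcal G_t$ with $t\le n$, all errors up to time $t$ are at most $D\lambda$ in absolute value. By Eq. 11, the log weights then differ by at most

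$$2\omega D\lambda+\tfrac12\omega^2D^2\lambda^2\le(\eta/n)\log K.$$

Hence $\bar w_t^k\le K^{\eta/n-1}$.

Let $U_t^k$ be the sum of $\rho^{-j}\gamma_j$ along the ancestral path of particle $k$. For $\vartheta>0$, put $Z_t=\mathbf 1_{\mathcal G_t}\sum_ke^{\vartheta U_t^k}$, so that $Z_0=K$. The bound on the weights gives

$$\mathbb EZ_t\le K^{\eta/n}e^{\vartheta^2\rho^{-2t}/2}\,\mathbb EZ_{t-1}.$$

Markov's inequality with $\vartheta=(1+\eta)\lambda/s_n$ yields

$$\mathbb P\big(\mathcal G_n,\ \max_kU_n^k>(1+\eta)\lambda s_n\big)\le K^{(1+\eta)-(1+\eta)^2}=o(1).$$

The later noise contributes at most $\sum_{t>n}\rho^{-t}(|\gamma_t^0|+\max_k|\gamma_t^k|)$ to $\rho^{-T}x_T^k$. By the choice of $n$, this sum has mean at most $\eta\lambda s_n/4$. It exceeds $\eta\lambda s_n$ with probability at most $1/4$.

With conditional probability at least $1/2$, we therefore have $\rho^{-T}x_T^k\le-\eta\lambda s_n$ for all $k$. Eq. 9 completes the proof. ∎

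#### A.5.4 Part (c)

Use Eq. 12 and write $X_t=v^{\mathsf T}z_t/\sigma$. The look-ahead proposal is proportional to $r$ times the likelihood of up to $\ell$ further observations.

The likelihood of $j$ further observations has the form $\exp(-P^{(j)}X_t^2/2+\text{an affine function of }X_t)$. Gaussian integration against $r$ gives

$$P^{(0)}=0,\qquad P^{(j+1)}=\omega^2+\frac{\rho^2P^{(j)}}{1+P^{(j)}}.$$

The curvature $P_t$ used at time $t$ is thus deterministic and at most $\bar P=\ell\rho^{2\ell}\omega^2$. Under the proposal, $X_t$ has variance $1/(1+P_t)$, and its mean has slope $\rho/(1+P_t)$ in $X_{t-1}$. Hence

$$x_t^k=\frac{\rho}{1+P_t}\,\bar x_{t-1}^k+\tilde\gamma_t^k-\tilde\gamma_t^0.$$

The particle noises $\tilde\gamma_t^k$ are centred Gaussian with variance at most one, and independent of the teacher. The variable $\tilde\gamma_t^0$ is $\gamma_t^0$ minus its conditional mean given $z_{t-1}$ and the observations used by the proposal. Consequently $\|\tilde\gamma_t^0-\gamma_t^0\|_2^2=1-1/(1+P_t)\le\bar P$.

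Put $\tilde\rho=\rho/(1+\bar P)$, which exceeds one for small $\delta$. Put $a_t=\rho^{-t}\prod_{j\le t}(1+P_j)$, so that $\rho^{-t}\le a_t\le\tilde\rho^{-t}$. The centred Gaussian variable $Y=\sum_ta_t\tilde\gamma_t^0$ satisfies

$$\|Y\|_2\ge\Big(\sum_{t=1}^T\rho^{-2t}\Big)^{1/2}-\frac{\sqrt{\bar P}}{\tilde\rho-1},\qquad\text{while}\qquad\sum_ta_t\le\frac1{\tilde\rho-1}.$$

For any $\kappa'>\kappa$, small $\delta$ and large $T$ therefore give $(\sum_ta_t)^2\le\kappa'\,\mathrm{Var}(Y)$. We also have $a_T|x_T^k|\ge|Y|-\sum_ta_t\max_j|\tilde\gamma_t^j|$ for every $k$. The argument of A.2 now yields

$$\Delta\ge c\,\tilde\rho^{2T}K^{-\kappa'}(\log2K)^{-3/2}-C.$$

Taking $\kappa'$ close to $\kappa$ and $\tilde\rho$ close to $\rho$ proves the claim. ∎

### A.6 Proof of Proposition 5

Put $b=(I-\alpha)u/\rho$, so that $Bz=\rho(v^{\mathsf T}z)b$ and $v^{\mathsf T}b=1$. Put $y^\circ=G^{\mathsf T}v\ne0$, and define

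$$V(z)=v^{\mathsf T}z-\varepsilon\,|z-(v^{\mathsf T}z)b|.$$

Fix $\varepsilon>0$ so small that $V(Gy^\circ)>0$. The function $V$ is Lipschitz and positively homogeneous, and $V(Bz)=\rho\,v^{\mathsf T}z$. Whenever $V(z)\ge0$, we have $V(z)\le v^{\mathsf T}z$ and $|z|\le Cv^{\mathsf T}z$.

A student particle differs from $B\bar z_{t-1}^k$ by at most $C\delta|\bar z_{t-1}^k|+C(1+|y_t|+|\epsilon_t^k|)$. Let $\rho'=(1+\rho)/2$. For small $\delta$ and $t\ge2$, it follows that

$$V(\bar z_{t-1}^k)\ge0\ \Longrightarrow\ V(z_t^k)\ge\rho'V(\bar z_{t-1}^k)-D_t,\qquad D_t=C\big(1+|y_t|+\max_k|\epsilon_t^k|\big).$$

At the first step, suppose that $|\xi_1-sy^\circ|\le1$ for some $s>0$. For small $\delta$, there is $c_0>0$ such that

$$V(z_1^k)\ge c_0s-D_1,\qquad D_1=C\big(1+|z_1|+\max_k|\epsilon_1^k|\big).$$

The variable $Z=\sum_t(\rho')^{1-t}D_t$ is independent of $\xi_1$ and has mean at most $C\sqrt{\log2K}$. Choose $s=C'\sqrt{\log2K}$ with $c_0s\ge2\mathbb EZ+1$. With probability at least $(2K)^{-C}$, both $|\xi_1-sy^\circ|\le1$ and $Z\le2\mathbb EZ$. On this event, induction on $t$ gives

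$$\min_kV(z_t^k)\ge(\rho')^{t-1}\Big(c_0s-\sum_{j\le t}(\rho')^{1-j}D_j\Big)\ge(\rho')^{t-1}.$$

Since $A^2=0$, there is a norm in which $\|A\|_*\le1/2$. For small $\delta$, all the students are thus stable with common constants. Lemma 1 and $p_*\le C^T$ give

$$\mathbb E\log\hat p\le CT-c\,(\rho')^{2T}(2K)^{-C},$$

which proves the first claim. For $F'=0$, standard SMC returns $\hat p=\prod_t\mathcal N(y_t;0,S)$, whose expected logarithm is at least $-CT$. ∎

### A.7 Proof of Proposition 6

All constants in this section are independent of $h$. Since $v^{\mathsf T}u=0$, the teacher has $v^{\mathsf T}z_t=v^{\mathsf T}\zeta_t$. With $\zeta_0=0$, this gives $|z_t|\le C(|\zeta_{t-1}|+|\zeta_t|)$.

A single bootstrap particle is an independent copy of the teacher's trajectory, so its objective is at least $-CT$. As $p(y)\le C^T$, this proves (a). It also shows that $\mathbb E\log p(y)\ge-CT$.

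For the optimal proposal, write $X_t^k=v^{\mathsf T}z_t^k$ and $m_t=\min_k|X_t^k|$. Then

$$X_t^k=\rho\,\mathrm{clip}_h(\bar X_{t-1}^k)+v^{\mathsf T}Gy_t+\sigma\gamma_t^k.$$

Both $|y_t|$ and the sum of the last two terms are bounded in absolute value by

$$D_t=C\big(1+|\zeta_{t-1}|+|\zeta_t|+|\xi_t|+\max_k|\gamma_t^k|\big).$$

We have $\mathbb P(D_t>x)\le CKe^{-cx^2}$. This also holds conditionally on any past with $|\zeta_{t-1}|\le1$. Because $Wu\ne0$,

$$-CD_t^2-C\,\mathrm{clip}_h(\bar X_{t-1}^k)^2\ \le\ \log w_t^k\ \le\ C+C|y_t|^2-c\,\mathrm{clip}_h(\bar X_{t-1}^k)^2. \tag{13}$$

Let $\rho'=(1+\rho)/2$ and $\lambda=\sqrt{\log2K}$. For any finite $\mu$ with $0<\mu\le h$,

$$\min_k|\bar X_{t-1}^k|\ge\mu\ \text{ and }\ D_t\le(\rho-\rho')\mu\quad\Longrightarrow\quad m_t\ge\rho'\mu. \tag{14}$$

**Lemma 5.** There is a constant $C_*$ with the following property. Let $H$ be finite with $C_*\lambda\le H\le h$, and let $n=\lceil C_*\log H\rceil$. Conditionally on everything up to any time $s$, we have $m_{s+n}\ge H$ with probability at least $p_0=(2K)^{-C_*}$.

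*Proof.* We choose large constants $C_1,C_2,C_3,C_4,C_*$ in this order. Call the particles *lost* at step $t$ if $|\zeta_{t-1}|\le1$ and $\min_k|\bar X_{t-1}^k|\ge C_1\lambda$.

Suppose that they are lost at a step $t$ with $s+2\le t\le s+4$. Put $\mu_j=\min\{H,(\rho')^jC_1\lambda\}$. The conditional probability that $D_{t+j}>(\rho-\rho')\mu_j$ for some $0\le j\le n$ is at most

$$CK\sum_{j\ge0}e^{-c(\rho')^{2j}C_1^2\lambda^2}+C(n+1)Ke^{-cH^2}\le\tfrac12.$$

Outside this event, Eq. 14 gives $m_{s+n}\ge\mu_{n-3}=H$.

It remains to show that the particles are lost at step $s+2$ or $s+4$ with probability at least $(2K)^{-C}$. Call step $t$ *quiet* if $|\zeta_t|\le1$, $|\xi_t|\le1$ and $\max_k|\gamma_t^k|\le2\lambda$. Each step is quiet with probability at least $c$, independently of the past and of its parents.

Require step $s+1$ to be quiet, and draw the parents for step $s+2$. If the particles are now lost, we are done. Otherwise one of these parents has $|\bar X|<C_1\lambda$, and we require step $s+2$ to be quiet as well.

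By Eq. 13, some weight at step $s+2$ is then at least $e^{-C\lambda^2}$. Since $h\ge C_2\lambda$, each particle whose parent has $|\bar X|\ge C_2\lambda$ has normalised weight at most $1/(2K^2)$. With probability at least $1/2$, none of these particles is resampled. All parents for step $s+3$ then have $|\bar X|\le C_3\lambda$.

At step $s+3$, require

$$|\zeta_{s+3}|\le1,\qquad\max_k|\gamma_{s+3}^k|\le2\lambda,\qquad|\xi_{s+3}-C_4\lambda G^{\mathsf T}v|\le1.$$

This has probability at least $(2K)^{-C}$ and gives $m_{s+3}\ge C_1\lambda$. The particles are then lost at step $s+4$. ∎

Apply Lemma 5 to the last $J$ blocks of length $n$ before time $t$. By Eq. 14, once the minimum has reached $H$, it stays at least $H$ for as long as $D_j\le(\rho-\rho')H$. For $t\ge Jn$, we obtain

$$\mathbb P(m_t<H)\le(1-p_0)^J+CJnKe^{-cH^2}. \tag{15}$$

**Part (b).** Take $H=h$ and $J=\lceil2/p_0\rceil$. With a large enough constant in the hypotheses, $T\ge2Jn$ and the right side of Eq. 15 is at most $1/2$. By Eq. 13, each step after time $Jn$ contributes at most $C-ch^2/2$ to $\mathbb E\log\hat p$. Each earlier step contributes at most $C$. Therefore $\Delta\ge ch^2T/4-CT$, which proves (b) because $h$ is large.

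**Part (c).** Take $H=T$, $t=\lfloor T/2\rfloor$ and $J=\lfloor t/n\rfloor$. If $K\le T^{1/(2C_*)}$, the right side of Eq. 15 tends to zero. With probability tending to one, we also have $D_j\le(\rho-\rho')T$ for all $j\le T$. Eq. 14 then gives $m_{T-1}\ge(\rho')^{T/2-1}T$. Applying Eq. 13 at the last step, and bounding the other weights by a constant, yields

$$\log\hat p\le CT^2-c\,(\rho')^{T-2}T^2,$$

which proves (c). ∎
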